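# Decision Making under Nonsmooth Costs: The Exact Price of MMD Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally Robust Optimisation (DRO) over a Maximum Mean Discrepancy (MMD) ball is attractive because a radius of order $n^{-1/2}$ covers the data-generating process in any dimension. However, the accompanying $n^{-1/2}$ guarantees for decisions require the cost to lie in the Reproducing Kernel Hilbert Space, which the piecewise linear costs of inventory and risk management typically do not. We determine the exact small-radius behaviour of the worst-case risk for costs with kinks or jumps along hyperplanes, for Gaussian and Matérn kernels in every dimension. The ball acts as a penalty on the nominal density along the singular set of the cost. For a kink and a Gaussian kernel, this penalty has order $1/\log(1/\epsilon)$ at radius $\epsilon$, with a closed-form constant. Consequently, Robust Bayesian Ambiguity Sets calibrated by coverage can have Newsvendor regret of exact order $(\log n)^{-2}$ even when the model is correct. We also show that no bounded continuous kernel removes the curse of dimensionality from the worst-case risk. Finally, we identify much smaller tolerance levels that still bound the true risk and restore regret of order $1/n$.

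## 1 Introduction

A decision-maker who uses Distributionally Robust Optimisation (DRO) receives a decision, together with a worst-case risk that is meant to bound its true cost. The usual way to justify this bound is to make the ambiguity set large enough to contain the data-generating process (DGP). Balls in the Maximum Mean Discrepancy (MMD) seem ideal for this purpose, since a radius of order $n^{-1/2}$ suffices in every dimension (Staib & Jegelka, 2019; Zhu et al., 2021). Dellaporta et al. (2025) centre such a ball at a robust posterior predictive and show that it still covers the DGP under model misspecification, after a controlled enlargement. Their method is called DRO with Robust Bayesian Ambiguity Sets (DRO-RoBAS).

Coverage does not say how loose the bound is, or how good the decision is. Both questions have answers when the cost belongs to the Reproducing Kernel Hilbert Space (RKHS). The excess risk is then at most of the order of the radius (Zeng & Lam, 2022), and this is minimax optimal, also under contamination (Dellaporta et al., 2026). Yet DRO-RoBAS is designed for costs outside the RKHS, such as the Newsvendor cost. For that regime, Zeng & Lam (2022, Theorem 4.3) give a logarithmic upper bound for Sobolev losses and suggest that further structure in the loss might bring the rate close to $n^{-1/2}$. To our knowledge, the true size of the worst-case risk, the regulariser it induces and its effect on the decision have remained unknown.

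We answer these questions for piecewise smooth costs with polyhedral pieces. Our main result, Theorem 3.3, gives the leading term of the worst-case risk with its exact constant. This term is an integral over the set where the cost is singular. It decays logarithmically in the radius for Gaussian kernels, and as a fractional power for Matérn kernels. Theorem 3.4 shows that the dependence of this power on the dimension cannot be removed by any bounded continuous kernel. We then compute the resulting bias of the DRO-RoBAS decision (Theorem 3.5) and the smallest tolerance level that yields a valid bound (Corollary 3.7). For a Gaussian kernel, that level is exponentially smaller than the one required for coverage.

## 2 Background

Let $\Xi=\mathbb R^D$, and let $k$ be a continuous kernel with $k(\xi,\xi)\le 1$, RKHS $\mathcal H_k$ and norm $\|\cdot\|_k$. Write $\mathbb Pf=\int f\,d\mathbb P$ and $\mu_{\mathbb P}=\int k(\xi,\cdot)\,\mathbb P(d\xi)$. The MMD is $\mathbb D_k(\mathbb P,\mathbb Q)=\|\mu_{\mathbb P}-\mu_{\mathbb Q}\|_k$, and $\mathcal B^k_\epsilon(\mathbb P)$ is the set of probability measures within MMD $\epsilon$ of the nominal distribution $\mathbb P$. We study the *robustness premium*

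$$\mathcal S_\epsilon(f;\mathbb P):=\sup_{\mathbb Q\in\mathcal B^k_\epsilon(\mathbb P)}\mathbb Qf-\mathbb Pf .$$

Every ball of positive radius contains all sufficiently small Huber contaminations of its centre. The premium is therefore infinite when $f$ is unbounded above (see Chen et al., 2026). We work with bounded costs, obtained for instance by capping a piecewise linear cost smoothly at a high level.

### 2.1 Robust Bayesian Ambiguity Sets

Given observations $\xi_{1:n}$ from $\mathbb P^\star$ and a model $\{\mathbb P_\theta\}$, draw $\mathbb Q$ from the Dirichlet Process posterior with fixed concentration $\alpha\ge0$, or from its usual finite approximation. Let $\theta_k(\mathbb Q)$ be a measurable choice of minimiser of $\mathbb D_k(\mathbb Q,\mathbb P_\theta)$. Its law $\Pi_n$ is the Nonparametric Learning (NPL) posterior of Dellaporta et al. (2022), with predictive $\mathbb P_n^{\rm pred}=\int\mathbb P_\theta\,\Pi_n(d\theta)$. DRO-RoBAS selects

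$$\hat x_n\in\arg\min_{x\in\mathcal X}V_n(x),\qquad V_n(x):=\sup_{\mathbb Q\in\mathcal B^k_{\epsilon_n}(\mathbb P_n^{\rm pred})}\mathbb Qf_x. \tag{1}$$

When a fraction $\eta$ of the training distribution is contaminated, a radius of order $\eta+n^{-1/2}$ covers the uncontaminated model with high probability (Dellaporta et al., 2025, Section 3.2). We call this the *covering radius*.

### 2.2 DRO as Regularisation

For small $\phi$-divergence balls, the premium is proportional to the standard deviation of the cost (Lam, 2016). For small Wasserstein balls, it is proportional to a norm of the gradient (Bartl et al., 2021; Gao et al., 2024). In the Wasserstein case it is also known that radii far too small for coverage can give valid guarantees (Blanchet et al., 2019; Gao, 2023). For MMD balls, Staib & Jegelka (2019) obtain $\mathcal S_\epsilon\le\epsilon\|f\|_k$ by dropping the requirement that $\mathbb Q$ be a probability measure. Outside the RKHS this relaxation is vacuous, and the constraint $\mathbb Q\ge0$ determines the answer.

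### 2.3 One-Sided Approximation

The duality theorem of Zhu et al. (2021) turns the premium into a problem of approximating $f$ from above by RKHS functions. Logarithmic rates for ordinary approximation with smooth kernels go back to Smale & Zhou (2003). The one-sided problem for band-limited functions is the Beurling–Selberg problem (Vaaler, 1985; Littmann, 2006), and our numerical constants for the Gaussian kernel come from its periodic solution (Carneiro, 2008). Limit relations between weighted polynomial and band-limited approximation are studied by Ganzburg (2008). The task here is to identify the local problem that an MMD ball produces, and its exact length scale.

## 3 DRO with Costs outside the RKHS

We use the convention $\hat g(\omega)=\int g(\xi)e^{-i\omega\cdot\xi}d\xi$ and consider two families of kernels:

- the *Gaussian* kernel $k(\xi,\xi')=\exp(-|\xi-\xi'|^2/2\ell^2)$;
- the *Matérn* kernel, which is translation invariant with $\hat k(\omega)=\lambda(\kappa^2+|\omega|^2)^{-s}$ for $\lambda,\kappa>0$ and $s>D/2$.

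The cost may have jumps ($r=0$) or kinks ($r=1$). We write $t_+^0=\mathbf 1\{t>0\}$. All proofs are in Appendix A.

**Assumption 3.1.** There is a finite union of hyperplanes $\Gamma$ such that, on each component of $\mathbb R^D\setminus\Gamma$, the measurable function $f$ agrees with a smooth function on $\mathbb R^D$ that is bounded together with each of its derivatives. At a point of $\Gamma$, $f$ equals one of its limits from the adjacent components. If $r=1$, then $f$ is continuous.

Fix a unit normal $\mathbf n$ for each hyperplane. For $y$ on exactly one hyperplane, let $J(y)$ be the jump of $\partial_{\mathbf n}^rf$ at $y$ in the direction $\mathbf n$, with positive and negative parts $J_\pm$. For $r=1$, a convex kink has $J>0$. Integrals over $\Gamma$ use surface measure, which is counting measure when $D=1$.

The nominal distribution may vary with the radius, as it does in (1).

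**Assumption 3.2.** As $\epsilon\to0$, possibly along a sequence, the densities $p_\epsilon$ of $\mathbb P_\epsilon$ converge locally uniformly to a continuous density $p>0$. For every $m$, $\sup_{\epsilon,\xi}(1+|\xi|)^mp_\epsilon(\xi)<\infty$. If $k$ is Gaussian, there is also $\sigma\in(0,\infty]$ such that $|\xi|^{-2}\log p_\epsilon(\xi)\to-1/(2\sigma^2)$ as $|\xi|\to\infty$, uniformly in $\epsilon$.

This includes $\mathcal N(\theta,\sigma^2I)$, and logistic distributions with $\sigma=\infty$.

### 3.1 The Worst-Case Risk

The Matérn constants come from a problem on the real line. For $s>r+\frac12$, put $\varphi_\pm(t)=\pm t_+^r$ and $|g|_s^2=\frac1{2\pi}\int_{\omega\ne0}|\omega|^{2s}|\hat g|^2d\omega$, and define

$$E_\pm:=\inf\Big\{\int(g-\varphi_\pm)\,dt+\tfrac12|g|_s^2\ :\ g\ge\varphi_\pm,\ g-\varphi_\pm\in L^1(\mathbb R)\Big\}. \tag{2}$$

These numbers are positive and finite, and depend only on $s$ and $r$.

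**Theorem 3.3.** *Let $k$ be Gaussian, or Matérn with $s>r+\frac12$. Under Assumptions 3.1 and 3.2, as $\epsilon\to0$,*

$$\mathcal S_\epsilon(f;\mathbb P_\epsilon)=\big(\mathcal G(f;p)+o(1)\big)\,w(\epsilon),\qquad \mathcal G(f;p):=\Big(\int_\Gamma(c_+J_++c_-J_-)^q\,p^{2-q}\,dy\Big)^{1/q}.$$

*(a) For the Gaussian kernel, $q=1$ and $w(\epsilon)=h_\epsilon^{r+1}$, where*

$$h_\epsilon^2=\frac{\pi^2\ell^2}{\log(1/\epsilon)}\cdot\frac{u}{\sinh u},\qquad \cosh u=1+\frac{\ell^2}{\sigma^2},$$

*and $u/\sinh u=1$ if $\sigma=\infty$. The constants are $c_+=c_-=\frac12$ for $r=0$, and $c_+=\frac1{24}$, $c_-=\frac1{12}$ for $r=1$.*

*(b) For the Matérn kernel,*

$$w(\epsilon)=\Big(\frac{\epsilon}{\sqrt\lambda}\Big)^{\beta},\qquad \beta=\frac{2r+2}{2s+1},\qquad q=\frac{2s+1}{2s-r},\qquad c_\pm=q(2q-2)^{-\beta/2}E_\pm^{1/q}.$$

The smooth part of the cost contributes nothing at leading order. The MMD ball penalises decisions that place a kink or a jump where the nominal density is high.

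The exponent in (b) has a simple explanation. Rearranging all the mass within distance $h$ of $\Gamma$ changes the expected cost by order $h^{r+1}$ and uses MMD of order $h^{s+1/2}$. For example, take $k=e^{-|\xi-\xi'|}$ on $\mathbb R$, so that $s=1$ and $\lambda=2$, and let $f=\mathbf 1\{\xi\ge0\}$. The minimiser in (2) equals $(1+t/\sqrt2)_+^2$ for $t\le0$ and $1$ for $t\ge0$. Hence $E_+=2\sqrt2/3$ and $\mathcal S_\epsilon\sim(3p(0)\epsilon^2/2)^{1/3}$.

A bounded Matérn kernel must have $s>D/2$, so $\beta<(2r+2)/(D+1)$. The next result shows that this obstruction is common to all kernels. Its proof uses an averaging argument of the kind familiar from discrepancy theory (Beck & Chen, 1987) and from linear approximation of ridge functions (Barron, 1993).

**Theorem 3.4.** *Let $\mathbb P$ have a density that is at least $p_0>0$ on $\{|\xi|\le2\}$. For $(\mathbf n,b)\in S^{D-1}\times[-1,1]$, let $f_{\mathbf n,b}$ be bounded in absolute value by $A$ and equal to $(\mathbf n\cdot\xi-b)_+^r$ on that ball. There are $c,\epsilon_0>0$, depending only on $D,p_0,A$, with the following property. For every continuous kernel with $k(\xi,\xi)\le1$, every $\epsilon\le\epsilon_0$ and every $\delta\in(0,1)$,*

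$$\mathcal S_\epsilon(f_{\mathbf n,b};\mathbb P)\ge c\,(\delta\epsilon^2)^{(r+1)/(D+1)}$$

*on a set of $(\mathbf n,b)$ of uniform probability at least $1-\delta$.*

The kernel may depend on $\epsilon$ and on $\mathbb P$. For $D\ge2r+1$, Theorem 3.3(b) approaches this exponent as $s\downarrow D/2$. Thus any MMD ball that covers $\mathbb P^\star$ with a margin of order $n^{-1/2}$ overstates most hinge costs by at least a multiple of $n^{-2/(D+1)}$.

### 3.2 Regret of the DRO-RoBAS Decision

A loose bound need not produce a poor decision, so we now study $\hat x_n$ itself. The setting is as follows.

- The model is the location family $p(\cdot-\theta)$, $\theta\in\mathbb R^D$. The density $p$ is $C^2$, satisfies Assumption 3.2, and obeys $|\nabla p|+|\nabla^2p|\le C(1+|\xi|^2)p$.
- The true location is $0$. The training data are i.i.d. from a Huber contamination of $\mathbb P_0$ at level at most $\eta_n\to0$. We put $\Delta_n=\eta_n+n^{-1/2}$.
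- The set $\mathcal X\subset\mathbb R^D$ is compact and $f_x(\xi)=\mathbf c\cdot x+f(\xi-x)$. Here $\mathbf c$ is a vector of unit prices, and $f$ satisfies Assumption 3.1 with $r=1$ and $J\not\equiv0$.
- The kernel is as in Theorem 3.3. The radii satisfy $\epsilon_n\to0$ and $\log(1/\epsilon_n)=o(n)$.

Write $w_n=w(\epsilon_n)$, $R(x)=\mathbb P_0f_x$, $R_n(x)=\mathbb P^{\rm pred}_nf_x$ and $G(x)=\mathcal G(f;p(\cdot+x))$. We assume that $R$ has a unique minimiser $x^\star$, which lies in the interior of $\mathcal X$ and has positive definite Hessian $\Lambda$.

**Theorem 3.5.** *(a) Uniformly over $x\in\mathcal X$,*

$$V_n(x)=R_n(x)+w_nG(x)+o_P(w_n),\qquad R_n(x)=R(x)+O_P(\Delta_n).$$

*(b) If the score $\nabla\log p$ is bounded, then*

$$\hat x_n=x^\star-w_n\Lambda^{-1}\nabla G(x^\star)+o_P(w_n)+O_P(\Delta_n).$$

*In particular, if $\Delta_n=o(w_n)$, which holds at the covering radius, then*

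$$R(\hat x_n)-R(x^\star)=\tfrac12w_n^2\,\nabla G(x^\star)^\top\Lambda^{-1}\nabla G(x^\star)+o_P(w_n^2). \tag{3}$$

Bounded score holds for logistic models but not for Gaussian ones. For Gaussian models, and for other centres such as the empirical measure, the lower bound in (3) holds after averaging over prices. Let $U$ be a sufficiently small ball around the given price vector, and regard $R$, $\hat x_n$, $x^\star$ and $\Lambda$ as functions of $\mathbf c\in U$.

**Proposition 3.6.** *If $\Delta_n=o(w_n)$ then, without assuming a bounded score,*

$$\int_U\big(R(\hat x_n)-R(x^\star)\big)\,d\mathbf c\ \ge\ w_n^2\Big(\tfrac12\int_U\nabla G(x^\star)^\top\Lambda^{-1}\nabla G(x^\star)\,d\mathbf c-o_P(1)\Big).$$

*The same bound, with $o(1)$, holds for any sequence of centres whose MMD from $\mathbb P_0$ is $o(\epsilon_n)$. For the Gaussian kernel, MMD at most $\epsilon_n/2$ suffices.*

### 3.3 Tolerance Levels without Coverage

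Because the premium is so large, a very small radius already compensates for misspecification. Theorem 3.3 gives the exact threshold.

**Corollary 3.7.** *Let $k$ and $f$ be as in Theorem 3.3, and let the nominal distributions $\mathbb P_j$ satisfy Assumption 3.2 with $\mathcal G(f;p)>0$. Let $\mathbb P_j^\star$ be arbitrary distributions such that $0<d_j:=\mathbb P_j^\star f-\mathbb P_jf\to0$. Then the infimum $\epsilon_j$ of the radii at which the worst-case risk around $\mathbb P_j$ is at least $\mathbb P_j^\star f$ satisfies*

$$w(\epsilon_j)\sim d_j/\mathcal G(f;p).$$

For a kink, $\log(1/\epsilon_j)$ is therefore of order $1/d_j$ with a Gaussian kernel. With a Matérn kernel, $\epsilon_j$ is of order $d_j^{(2s+1)/4}$. Using these scales in DRO-RoBAS retains the risk bound and removes the slow regret.

**Corollary 3.8.** *In the setting of Section 3.2, choose $\epsilon_n$ so that $w(\epsilon_n)=K\Delta_n$. For every $\delta>0$ there is $K$ such that, for all large $n$, with probability at least $1-\delta$,*

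$$R(x)\le V_n(x)\quad\text{for all }x\in\mathcal X.$$

*Moreover, $\sup_x|V_n(x)-R(x)|=O_P(\Delta_n)$. If the score is bounded, then $R(\hat x_n)-R(x^\star)=O_P(\eta_n^2+1/n)$.*

## 4 Examples

### 4.1 The Newsvendor Problem

Consider the $D$-item Newsvendor cost, with the cost of each item smoothly capped. Its kinks lie on the hyperplanes $\xi_i=x_i$, and $J$ is the sum of the unit holding and backorder costs. If $p_i$ denotes the $i$-th marginal density, the premium for the Gaussian kernel is

$$\frac{J\pi^2\ell^2}{24\log(1/\epsilon)}\cdot\frac u{\sinh u}\,\sum_{i=1}^Dp_i(x_i)\,\big(1+o(1)\big).$$

The leading term does not depend on the cap. Its gradient vanishes at $x^\star$ only if every optimal order is a critical point of the corresponding demand density.

The table shows the rates for a correctly specified model with bounded score and no contamination. The first two rows are exact orders when $\nabla G(x^\star)\neq0$, and the last two are upper bounds.

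| Kernel | Calibration | Radius | Error of $V_n$ | Regret |
|---|---|---|---|---|
| Gaussian | coverage | $n^{-1/2}$ | $(\log n)^{-1}$ | $(\log n)^{-2}$ |
| Matérn, $s>3/2$ | coverage | $n^{-1/2}$ | $n^{-2/(2s+1)}$ | $n^{-4/(2s+1)}$ |
| Gaussian | Corollary 3.8 | $e^{-c\sqrt n}$ | $n^{-1/2}$ | $n^{-1}$ |
| Matérn, $s>3/2$ | Corollary 3.8 | $n^{-(2s+1)/8}$ | $n^{-1/2}$ | $n^{-1}$ |

For a Gaussian model with a Gaussian kernel, Proposition 3.6 gives price-averaged regret of order at least $(\log n)^{-2}$ at the covering radius.

### 4.2 The Portfolio Optimisation Problem

For weights $x\neq0$, let $p_x$ be the nominal density of the loss $-\xi^\top x$, and let $k$ be Gaussian. Conditional Value-at-Risk is built from the shortfall $(-\xi^\top x-t)_+$. After capping, its premium is asymptotic to $h_\epsilon^2|x|^2p_x(t)/24$. This is a ridge penalty weighted by the density of the loss at the threshold. Similarly, the worst-case probability that the loss exceeds $t$ lies above its nominal value by $(1+o(1))\,h_\epsilon|x|p_x(t)/2$.

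## 5 Conclusion

For costs with kinks or jumps, an MMD ball acts as a penalty supported on the singular set. We have computed this penalty for Gaussian and Matérn kernels. It shows that a dimension-free covering radius does not yield dimension-free performance, and that the tolerance level should be calibrated through $w(\epsilon)$ rather than $\epsilon$.

Our expansions are asymptotic, for a fixed kernel and dimension. They concern the exact problem, and a solver that enforces the dual constraint at finitely many points may behave differently. The pointwise regret formula (3) is proved only for bounded scores. For Gaussian models we obtain its lower bound on average over prices. Finally, the small radii of Corollary 3.8 use the smooth density of a model-based centre, and we do not claim them for the empirical measure.

---

# Supplementary Material

Section A.1 reduces Theorem 3.3 to simple costs, and Sections A.2 and A.3 treat the two kernels. Sections A.4 to A.6 prove the remaining results.

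## A Proofs of Theoretical Results

Throughout, $L=\log(1/\epsilon)$, and $O(h^\infty)$ means $O(h^m)$ for every $m$. We identify a signed measure $\nu$ with its density, write $\nu(1)$ for its total mass, and put $\|\nu\|_*^2=\iint k\,d\nu\,d\nu$.

### A.1 Reduction to the Jump

The first lemma is the duality of Zhu et al. (2021). We include a proof because we need attainment on a non-compact space.

**Lemma A.1.** *For bounded measurable $f$ and $\epsilon>0$,*

$$\mathcal S_\epsilon(f;\mathbb P)=\min\big\{\mathbb P(g_0+g-f)+\epsilon\|g\|_k:\ g_0\in\mathbb R,\ g\in\mathcal H_k,\ g_0+g\ge f\big\}.$$

*Proof.* For a feasible pair and $\mathbb Q$ in the ball, $\mathbb Qf\le g_0+\mathbb Qg\le g_0+\mathbb Pg+\epsilon\|g\|_k$.

Conversely, the function $\Phi(\mu)=\sup\{\mathbb Qf:\|\mu_{\mathbb Q}-\mu_{\mathbb P}-\mu\|_k\le\epsilon\}$ is concave on $\mathcal H_k$ and bounded for $\|\mu\|_k\le\epsilon$. It therefore has a supergradient $g$ at $0$. Take $\mathbb Q=\delta_\xi$ and $\mu=k(\xi,\cdot)-\mu_{\mathbb P}-\epsilon g/\|g\|_k$, omitting the last term if $g=0$. This gives

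$$f(\xi)\le\Phi(0)+g(\xi)-\mathbb Pg-\epsilon\|g\|_k .$$

Hence $g_0=\Phi(0)-\mathbb Pg-\epsilon\|g\|_k$ is feasible and attains the value. ∎

Under Assumption 3.1, a continuous function that dominates $f$ off $\Gamma$ dominates it everywhere. We may thus ignore values on $\Gamma$, so that the costs with given $\Gamma$ and $r$ form a vector space. Adding majorants shows that $\mathcal S_\epsilon$ is subadditive on this space. Put $\|J\|_\Gamma^2=\int_\Gamma J^2(1+|y|)^{-D-1}dy$.

**Lemma A.2.** *In the setting of Theorem 3.3, $\limsup_{\epsilon\to0}\mathcal S_\epsilon(f;\mathbb P_\epsilon)/w(\epsilon)\le C\|J\|_\Gamma$, where $C$ depends on $f$ only through $\Gamma$ and $r$.*

*Proof.* Let $(\vartheta_z)_{z\in\mathbb Z^D}$ be a smooth partition of unity by translates of one nonnegative function, with $\vartheta_z$ supported in $\{|\xi-z|\le D\}$. Put $f^z=\vartheta_z\cdot(f-\sup f)$, whose jump is $\vartheta_zJ$. Constants written $C$ do not depend on $f$ or $z$. Constants written $C_f$, and those in $O(\cdot)$, may depend on $f$ but not on $z$.

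*Step 1: the smoothing error.* Let $K$ be a real radial Schwartz function such that $\hat K=1$ near $0$ and $\hat K$ is supported in the unit ball. Convolution with $K_h=h^{-D}K(\cdot/h)$ reproduces polynomials. For $h\le1$ put $F_h=K_h*f^z$ and

$$e_h(\xi)=\sup\{|f^z-F_h|(\xi'):\ |\xi'-\xi|<h,\ \xi'\notin\Gamma\}.$$

Let $d(\xi)=\min\{1,\operatorname{dist}(\xi,\Gamma)\}$. For every $m$,

$$e_h(\xi)\le C_{f,m}\,h^r(1+d(\xi)/h)^{-m},\qquad e_h(\xi)\le C_{f,m}\,h^m|\xi-z|^{-m}\ \text{ if }|\xi-z|\ge D+2. \tag{4}$$

For the first bound, take $\xi\notin\Gamma$ and let $F$ be the smooth piece of $f^z$ at $\xi$. Then $F-K_h*F=O(h^\infty)$ and $|f^z-F|(\xi')\le C_f|\xi'-\xi|^r\mathbf 1\{|\xi'-\xi|\ge d(\xi)\}$. Integrate the latter against $|K_h|$, and note that moving $\xi$ by $h$ changes $d$ by at most $h$. The second bound follows from the decay of $K$.

If $y$ lies on exactly one hyperplane, then $f^z(y+\zeta)$ equals a polynomial in $\zeta$, plus $(\vartheta_zJ)(y)(\mathbf n\cdot\zeta)_+^r$, plus a remainder bounded by $C_{f,y}|\zeta|^{r+1}$. Hence, for fixed $t$,

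$$\limsup_{h\to0}h^{-r}e_h(y+ht\mathbf n)\le C|\vartheta_zJ|(y)\,(1+|t|)^{-2}.$$

Split space according to the nearest hyperplane and use the coordinates $\xi=y+ht\mathbf n$. The reverse Fatou lemma, with (4) as the dominating bound, gives

$$\limsup_{h\to0}h^{-jr-1}\int e_h^j\le C\int_\Gamma|\vartheta_zJ|^j,\qquad j=1,2. \tag{5}$$

By (4), we also have $\int e_h^j\le C_fh^{jr+1}$ for all $h\le1$.

*Step 2: a majorant.* Let $K^+\ge0$ be a Schwartz function with spectrum in the unit ball that dominates the uniform density on the unit ball. Then $g=F_h+K^+_h*e_h$ dominates $f^z$ and has spectrum in $\{|\omega|\le1/h\}$.

Set $\beta=0$ for the Gaussian kernel, and put $\pi_z=(1+|z|)^{-(D+1)/(1-\beta)}$. Since $p_\epsilon\le C\pi_z$ on $\{|\xi-z|\le D+3\}$,

$$\mathbb P_\epsilon(g-f^z)\le C\pi_z\|e_h\|_1+O(h^\infty).$$

For the Gaussian kernel take $h=\ell/\sqrt L$. Then $\epsilon\|g\|_k\le C_f\,\epsilon\, e^{\ell^2/(4h^2)}=C_f\,\epsilon^{3/4}$.

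For the Matérn kernel, telescope $F_h$ over the scales $h_i=2^ih\le1$ to obtain

$$\|g\|_k\le C_f+C\sum_ih_i^{-s}\|e_{h_i}\|_2 .$$

Because $s>r+\frac12$, the bounds of Step 1 sum geometrically. Thus $h^{s-r-1/2}\|g\|_k$ is at most $C_f$, and its upper limit is at most $C\|\vartheta_zJ\|_{L^2(\Gamma)}$. Take $h=(\epsilon/\pi_z)^{1/(s+1/2)}$, so that

$$\epsilon h^{r+1/2-s}=\pi_zh^{r+1}=(1+|z|)^{-D-1}\epsilon^\beta .$$

In both cases, Lemma A.1 and (5) give

$$\limsup_{\epsilon\to0}\mathcal S_\epsilon(f^z;\mathbb P_\epsilon)/w\le C(1+|z|)^{-D-1}\|\vartheta_zJ\|_{L^2(\Gamma)}.$$

On the set $Z_\epsilon=\{z:\pi_z\ge w^{1/2}\}$, the scale $h$ is bounded by a positive power of $w$. Therefore $\mathcal S_\epsilon(f^z;\mathbb P_\epsilon)/w\le C_f(1+|z|)^{-D-1}$ uniformly on $Z_\epsilon$.

*Step 3: summation.* The function $\sup f+\sum_{z\in Z_\epsilon}f^z$ dominates $f$. The difference is bounded and vanishes on a ball whose radius grows as a power of $1/w$. Its expectation is therefore $O(w^\infty)$, by Assumption 3.2. Hence

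$$\mathcal S_\epsilon(f;\mathbb P_\epsilon)\le\sum_{z\in Z_\epsilon}\mathcal S_\epsilon(f^z;\mathbb P_\epsilon)+o(w).$$

The reverse Fatou lemma and the Cauchy–Schwarz inequality complete the proof. ∎

By subadditivity and Lemma A.2, the upper and lower limits of $\mathcal S_\epsilon/w$ depend on $f$ only through $J$, and are Lipschitz for $\|\cdot\|_\Gamma$. Jumps of costs are dense in the corresponding weighted $L^2$ space, so both limits extend continuously to it. The functional $\mathcal G$ is also continuous there, since $q<2$ and $p$ decays rapidly. **It therefore suffices to prove Theorem 3.3 for a dense set of jumps.**

Near a given hyperplane we use orthogonal coordinates $\xi=(y,t)$, where $t$ is the signed distance to it.

### A.2 Proof of Theorem 3.3(a)

For $a\ge0$ define

$$\cosh u_a=1+2a\ell^2,\qquad \tau_a=\frac{\ell^2u_a}{2\sinh u_a},\qquad H=-\Delta+\ell^{-4}\sinh^2(u_a)\,|\xi|^2,$$

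with $\tau_0=\ell^2/2$. Mehler's formula states that $\exp(-\tau(-\Delta+m^2|\xi|^2))$ has integral kernel proportional to

$$\exp\Big(-\tfrac m2\coth(2m\tau)\,(|\xi|^2+|\xi'|^2)+\frac{m\,\xi\cdot\xi'}{\sinh(2m\tau)}\Big).$$

Matching coefficients shows that $e^{-a|\xi|^2}k(\xi,\xi')e^{-a|\xi'|^2}$ is the kernel of $C_ae^{-\tau_aH}$ for some $C_a>0$ (compare Rasmussen & Williams, 2006, Section 4.3). Let $T_\Omega$ be the spectral projection of $H$ onto $[0,\Omega^2]$. For $W\in L^2$,

$$\big\|e^{-a|\cdot|^2}(I-T_\Omega)W\big\|_*^2\le C_ae^{-\tau_a\Omega^2}\|W\|_2^2\qquad(a>0), \tag{6}$$

$$\big\|e^{a|\cdot|^2}T_\Omega W\big\|_k^2\le C_a^{-1}e^{\tau_a\Omega^2}\|W\|_2^2\qquad(a\ge0). \tag{7}$$

Inequality (6) is immediate. For $a>0$, the function in (7) is the kernel embedding of the measure $C_a^{-1}e^{-a|\cdot|^2}e^{\tau_aH}T_\Omega W$, which gives the bound. For $a=0$, (7) follows from the Fourier description of $\mathcal H_k$.

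With $a_0=1/(2\sigma^2)$, the length scale in the theorem satisfies $(2\pi/h_\epsilon)^2=2L/\tau_{a_0}$.

**Lemma A.3.** *Fix $\chi\in C_c^\infty(\mathbb R^D)$, $\delta>0$ and $C_0>0$, and let $W=\chi e^{i\omega\cdot\xi}$. In both $L^2$ and $L^\infty$, uniformly in $\omega$,*

- *$(I-T_\Omega)W=O(\Omega^{-\infty})$ if $|\omega|\le(1-\delta)\Omega$;*
- *$T_\Omega W=O(\Omega^{-\infty})$ if $(1+\delta)\Omega\le|\omega|\le C_0\Omega$.*

*Proof.* We have $(H-|\omega|^2)W=(H\chi-2i\omega\cdot\nabla\chi)e^{i\omega\cdot\xi}$. Iterating gives $\|(H-|\omega|^2)^mW\|_2\le C_m\Omega^m$. In either case, every spectral value $x$ retained by the projection satisfies $|x-|\omega|^2|\ge c(x+\Omega^2)$. The projected function $F$ therefore obeys $\|(1+H)^DF\|_2\le C_m\Omega^{2D-m}$ for all $m\ge D$. Finally, $(1+H)^{-D}$ is bounded from $L^2$ to $L^\infty$, because the kernel of $e^{-tH}$ is dominated by the heat kernel. ∎

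**The test costs.** Let $B_1(t)=t-\frac12$ and $B_2(t)=t^2-t+\frac16$. Define the $1$-periodic functions

$$b_\pm(t)=1\mp B_{r+1}(t-\lfloor t\rfloor)/(r+1)!\,.$$

They are positive, have mean $1$ and supremum $1+c_\pm$, and their $r$-th derivatives jump by $\pm1$ at the integers. Their Fourier coefficients are $\pm(2\pi il)^{-r-1}$ for $l\ne0$.

We use the following result (Vaaler, 1985, for $r=0$; Carneiro, 2008, Theorem 1). For every integer $N\ge1$ there is a real trigonometric polynomial $M_N$ of degree less than $N$ such that

$$M_N\ge b_\pm,\qquad\int_0^1(M_N-b_\pm)\,dt=c_\pm N^{-r-1}. \tag{8}$$

Consider finite sums $f=\sum_j\rho_j^2\,b_j(t)$ with $b_j\in\{b_+,b_-\}$. The functions $\rho_j\in C_c^\infty$ are real and have disjoint supports. Each is supported in a ball of radius less than $\frac12$ that is centred on one hyperplane and meets no other. The jumps $\sum_j\pm\rho_j^2$ are dense. Writing $c_j$ for the constant $c_\pm$ associated with $b_j$, we have $\mathcal G=\sum_jc_j\int_\Gamma\rho_j^2p$.

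**Upper bound.** By subadditivity it suffices to treat one term $f=\rho^2b_\pm(t)$. Fix a small $\delta>0$. Multiplying $\rho$ by a cutoff in $t$ that equals $1$ near $0$ leaves $J$ unchanged. We may therefore assume that, for all $t$ and all small $\epsilon$,

$$\int(\rho^2p_\epsilon)(y,t)\,dy\le\int_\Gamma\rho^2p+\delta. \tag{9}$$

Put $a=(1-\delta)a_0$, so that $p_\epsilon\le Ce^{-a|\xi|^2}$. Set

$$\Omega^2=2(1-\delta)L/\tau_a,\qquad N=\lfloor(1-\delta)\Omega/2\pi\rfloor .$$

To keep the majorant nonnegative far from the origin, we construct it as a sum of squares (compare Marteau-Ferey et al., 2020). By the Fejér–Riesz theorem, $M_N=|Y|^2$, where $Y$ is a sum of $N$ exponentials with frequencies in $[-\pi N,\pi N]$. Its coefficients are bounded, because $\int_0^1M_N\le2$.

Apply (7) to the Gaussian kernel $k^{1/2}$, with weight $a/2$ and cutoff $\Omega/2$. These replacements leave $u_a$ unchanged and double $\tau_a$. With the corresponding projection, define

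$$\Psi=e^{a|\xi|^2/2}\,T_{\Omega/2}\big(e^{-a|\xi|^2/2}\rho\,Y(t)\big),\qquad g=|\Psi|^2 .$$

The product inequality $\|\phi_1\phi_2\|_{k_1k_2}\le\|\phi_1\|_{k_1}\|\phi_2\|_{k_2}$ (Aronszajn, 1950), applied to the real and imaginary parts of $\Psi$, gives

$$\epsilon\|g\|_k\le C\epsilon\,e^{\tau_a\Omega^2/2}=C\epsilon^\delta .$$

By Lemma A.3, $\Psi-\rho Y=O(\Omega^{-\infty})$ both uniformly on $\operatorname{supp}\rho$ and in $L^2(\mathbb P_\epsilon)$. Thus $g\ge f-O(\Omega^{-\infty})$ on $\operatorname{supp}\rho$, while $g\ge0=f$ elsewhere. Also $\mathbb P_\epsilon g=\mathbb P_\epsilon(\rho^2M_N)+O(\Omega^{-\infty})$. Lemma A.1, with $g_0=O(\Omega^{-\infty})$, together with (8) and (9) yields

$$\mathcal S_\epsilon(f;\mathbb P_\epsilon)\le c_\pm N^{-r-1}\Big(\int_\Gamma\rho^2p+\delta\Big)+o(w).$$

Since $Nh_\epsilon\to1$ as $\epsilon\to0$ and then $\delta\to0$, the upper bound follows.

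**Lower bound.** Choose $\chi_j\in C_c^\infty$ with disjoint supports such that $0\le\chi_j\le(1-\delta)p$, and $\chi_j\ge(1-2\delta)p$ on $\operatorname{supp}\rho_j$. Let $1+\psi_j$ be a Fejér kernel of large fixed degree, centred where $b_j$ is close to its supremum. Then $\psi_j\ge-1$ has mean zero, and we can arrange that $\int_0^1\psi_jb_j\ge c_j-\delta$.

Put $a=a_0+\delta$, so that $p_\epsilon\ge ce^{-a|\xi|^2}$ for small $\epsilon$. Set

$$\Omega^2=2(1+\delta)L/\tau_a,\qquad N=\lceil(1+\delta)\Omega/2\pi\rceil,$$

$$\nu^\circ=\sum_j\chi_j\,\psi_j(Nt),\qquad \nu=e^{-a|\xi|^2}(I-T_\Omega)\big(e^{a|\xi|^2}\nu^\circ\big).$$

Lemma A.3 gives $|\nu-\nu^\circ|\le O(\Omega^{-\infty})e^{-a|\xi|^2}$, and (6) gives $\|\nu\|_*\le C\epsilon^{1+\delta}$.

To control the total mass, convolve the indicator of $\{|\xi|\le2L\}$ with the $\mathcal N(0,\ell^2I)$ density. The resulting function takes values in $[0,1]$, has RKHS norm $O(L^D)$, and equals $1-O(e^{-cL^2})$ on $\{|\xi|\le L\}$. Since $|\nu|\le Ce^{-a|\xi|^2}$, testing $\nu$ against it gives

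$$|\nu(1)|\le CL^D\|\nu\|_*+Ce^{-cL^2}=o(\epsilon).$$

For small $\epsilon$, the measure $\mathbb Q=(1-\nu(1))\mathbb P_\epsilon+\nu$ is therefore a probability measure in $\mathcal B^k_\epsilon(\mathbb P_\epsilon)$. It satisfies $\mathbb Qf-\mathbb P_\epsilon f=\int f\nu^\circ+o(w)$.

Put $m_j(t)=\int(\rho_j^2\chi_j)(y,t)\,dy$, extended periodically from $|t|\le\frac12$. The function $(m_j-m_j(0))b_j$ is $C^r$ and piecewise smooth, so its Fourier coefficients are $O(|l|^{-r-2})$. The coefficient of $b_j$ at $Nl$ is $N^{-r-1}$ times its coefficient at $l\neq0$. Hence

$$\int f\nu^\circ=N^{-r-1}\sum_jm_j(0)\int_0^1b_j\psi_j\,dt+O(N^{-r-2}).$$

Since $m_j(0)\ge(1-2\delta)\int_\Gamma\rho_j^2p$, letting $\epsilon\to0$ and then $\delta\to0$ proves the lower bound. ∎

### A.3 Proof of Theorem 3.3(b)

Let $m=\lceil s\rceil\ge r+1$, and let $\mathcal D$ be the space of $m$-th derivatives of real functions in $C_c^\infty(\mathbb R)$.

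**Lemma A.4.** *Let $\varphi=\varphi_\pm$ and $E=E_\pm$. Then $0<E<\infty$, the infimum in (2) may be restricted to bounded, compactly supported $g-\varphi$, and*

$$E=\sup\Big\{\int\varphi\psi-\tfrac12|\psi|_{-s}^2\ :\ \psi\in\mathcal D,\ \psi\ge-1\Big\}. \tag{10}$$

*Proof.* Choose a smooth $g^0\ge\varphi$ that equals $\varphi$ outside $[-1,1]$. Its Fourier transform decays rapidly and is $O(|\omega|^{-r-1})$ near $0$. Since $s>r+\frac12$, this shows that $E<\infty$.

If $g$ has finite value in (2), then $g-g^0\in L^1\cap H^s$. Let $0\le\chi\le1$ be a smooth cutoff equal to $1$ near $0$. The functions $g^0+(g-g^0)\chi(\cdot/T)$ dominate $\varphi$, and their differences from $g$ tend to $0$ in $L^1\cap H^s$ as $T\to\infty$. This proves the restriction, since $H^s\subset L^\infty$.

Denote the objective in (10) by $F(\psi)$ and its supremum by $E'$. For admissible $g$ and $\psi$, Parseval's identity gives

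$$\int\varphi\psi=\int g\psi-\int(g-\varphi)\psi\le|g|_s|\psi|_{-s}+\int(g-\varphi).$$

Hence $E'\le E$. A small multiple of any $\psi\in\mathcal D$ with $\int\varphi\psi>0$ shows that $E'>0$.

For the converse, work in $C_0(\mathbb R)\times\mathbb R$. The convex set $\{(\psi,x):\psi\in\mathcal D,\ x\le F(\psi)\}$ does not meet the nonempty interior of $\{(\psi,x):\psi\ge-1,\ x\ge E'\}$. Separating them gives a finite measure $v\ge0$ and a number $\alpha_0\ge0$, not both zero, such that

$$\int\psi\,dv+\alpha_0F(\psi)\le\alpha_0E'-v(\mathbb R)\qquad\text{for all }\psi\in\mathcal D .$$

Taking $\psi=0$ shows that $\alpha_0>0$, so we may take $\alpha_0=1$.

Optimising over multiples of $\psi$ shows that the functional $\psi\mapsto\int\varphi\psi+\int\psi\,dv$ has squared norm at most $2(E'-v(\mathbb R))$ with respect to $|\cdot|_{-s}$. Let $Z\in L^2(|\omega|^{2s}d\omega)$ be its Riesz representative on the Fourier side. Then $\omega^m(Z-\hat\varphi-\hat v)$ annihilates the Fourier transforms of all test functions, and so it vanishes. Consequently

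$$v(\mathbb R)+\tfrac12|\varphi+v|_s^2\le E'.$$

The finite measure $\varphi+v-g^0$ now lies in $H^s$, so $v$ has an integrable density. Thus $\varphi+v$ is admissible in (2), and $E\le E'$. ∎

**The test costs.** Let $C_q=q(2q-2)^{-\beta/2}$. For $I>0$, elementary calculus gives

$$\min_{\gamma>0}\Big\{\frac{\gamma\epsilon^2}{2\lambda}+I\gamma^{1-q}\Big\}=C_q\,I^{1/q}\,w(\epsilon), \tag{11}$$

and the minimiser tends to infinity as $\epsilon\to0$.

It suffices to treat step functions $J=\sum_j\pm A_j\mathbf 1_{U_j}$. Here $A_j>0$, and the $U_j$ are finitely many disjoint, relatively open cubes, each with closure meeting only one hyperplane. Let $\varphi_j$ and $E_j$ correspond to the $j$-th sign. For positive numbers $p_j$ put

$$I=\sum_jE_jA_j^qp_j^{2-q}|U_j| .$$

We show that the upper limit of $\mathcal S_\epsilon/w$ is at most $C_qI^{1/q}$ when every $p_j>\sup_{U_j}p$. We also show that the lower limit is at least $C_qI^{1/q}$ when every $p_j<\inf_{U_j}p$. Subdividing the cubes then proves the theorem.

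Approximate $J$ by the jump of

$$f=\sum_jA_j\chi_j(y)\,\zeta(t)\varphi_j(t).$$

Here $\chi_j\in C_c^\infty(U_j)$ takes values in $[0,1]$ and approximates $\mathbf 1_{U_j}$ in $L^2$. The smooth cutoff $\zeta$ equals $1$ near $0$, and its support is so short that the summands have disjoint supports.

For large $\gamma$ put $h_j=(A_j/\gamma p_j)^{1/(2s-r)}$. Then

$$A_jp_jh_j^{r+1}=\gamma p_j^2h_j^{2s+1}=\gamma^{-1}A_j^2h_j^{2r+1-2s}=\gamma^{1-q}A_j^qp_j^{2-q}. \tag{12}$$

**Upper bound.** Choose $g_j=\varphi_j+v_j$ within $\delta$ of optimal in (2), with $v_j$ bounded and compactly supported. Define

$$g=\sum_jA_j\chi_j(y)Y_j(t),\qquad Y_j(t)=\zeta(t)\varphi_j(t)+h_j^rv_j(t/h_j).$$

Then $g\ge f$. For large $\gamma$ and small $\epsilon$,

$$\mathbb P_\epsilon(g-f)\le\sum_jA_jp_jh_j^{r+1}|U_j|\int v_j .$$

The transform $\hat Y_j$ is bounded for $|\omega|\le1$ and equals $h_j^{r+1}\hat g_j(h_j\omega)+O(|\omega|^{-\infty})$ for $|\omega|\ge1$. Therefore

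$$|Y_j|_s^2\le(1+o(1))\,h_j^{2r+1-2s}|g_j|_s^2,\qquad \|Y_j\|_2=O(1).$$

Write $\omega'$ for the frequency dual to $y$. For every $\delta'>0$,

$$(\kappa^2+|\omega'|^2+\omega^2)^s\le(1+\delta')|\omega|^{2s}+C_{\delta'}(1+|\omega'|^2)^s .$$

This controls the RKHS norm of each summand of $g$. The inner products of distinct summands are $O(1)$, because their supports are separated and the convolution kernel of $(\kappa^2-\Delta)^s$ is smooth away from $0$. Since $h_j^{2r+1-2s}\to\infty$, we obtain

$$\lambda\|g\|_k^2\le(1+o(1))\sum_jA_j^2h_j^{2r+1-2s}|U_j|\,|g_j|_s^2 .$$

Now use $\epsilon\|g\|_k\le\gamma\epsilon^2/(2\lambda)+\lambda\|g\|_k^2/(2\gamma)$, Lemma A.1 and (12):

$$\mathcal S_\epsilon(f;\mathbb P_\epsilon)\le\frac{\gamma\epsilon^2}{2\lambda}+(1+o(1))\,\gamma^{1-q}\sum_j(E_j+\delta)A_j^qp_j^{2-q}|U_j| .$$

Choose $\gamma$ as in (11). Letting $\epsilon\to0$, then $\delta\to0$ and $\chi_j\to\mathbf 1_{U_j}$, proves the upper bound.

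**Lower bound.** Choose $\psi_j$ within $\delta<\min_jE_j$ of optimal in (10), and put

$$\nu=\sum_jp_j\chi_j(y)\psi_j(t/h_j).$$

This measure has mass zero, and $\mathbb P_\epsilon+\nu\ge0$ for large $\gamma$ and small $\epsilon$.

The squared norm of the $j$-th summand is

$$\frac{\lambda p_j^2h_j^{2s+1}}{(2\pi)^D}\iint\frac{|\hat\chi_j(\omega')|^2\,|\hat\psi_j(\omega)|^2}{\big(h_j^2\kappa^2+h_j^2|\omega'|^2+\omega^2\big)^s}\,d\omega'\,d\omega .$$

The cross terms are $O(h_j^{2m+2})=o(h_j^{2s+1})$. To see this, integrate by parts $m$ times in each variable and use the smoothness of $k$ off the diagonal. Monotone convergence now gives

$$\|\nu\|_*^2=(\lambda+o(1))\sum_jp_j^2h_j^{2s+1}\|\chi_j\|_2^2\,|\psi_j|_{-s}^2 .$$

Moreover, for large $\gamma$,

$$\int f\nu=\sum_jA_jp_jh_j^{r+1}\|\chi_j\|_2^2\int\varphi_j\psi_j .$$

By continuity we can choose $\gamma=\gamma(\epsilon)\to\infty$ such that $\|\nu\|_*=\epsilon$. Adding and subtracting $\gamma\|\nu\|_*^2/(2\lambda)$ and using (12),

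$$\mathcal S_\epsilon(f;\mathbb P_\epsilon)\ge\int f\nu\ge\frac{\gamma\epsilon^2}{2\lambda}+\gamma^{1-q}\Big(\sum_j(E_j-\delta)A_j^qp_j^{2-q}\|\chi_j\|_2^2-o(1)\Big).$$

Apply (11). Letting $\epsilon\to0$, then $\delta\to0$ and $\chi_j\to\mathbf 1_{U_j}$, proves the lower bound. ∎

### A.4 Proof of Theorem 3.4

Let $\chi$ be smooth and radial, with values in $[0,1]$, supported in $\{|\xi|<2\}$ and equal to $1$ on $\{|\xi|\le3/2\}$. Let $\psi$ be the $(D+1)$-th derivative of a function in $C_c^\infty(\mathbb R)$, chosen so that $|\psi|\le\frac12$ and $\int\psi\,t_+^r\,dt>0$. Put

$$\nu_{\mathbf n,b}(\xi)=p_0\,\chi(\xi)\,\psi\big((\mathbf n\cdot\xi-b)/h\big).$$

The one-dimensional marginal of $\chi$ is smooth, and positive on $[-1,1]$. Hence, for small $h$ and uniformly in $(\mathbf n,b)$,

$$\int f_{\mathbf n,b}\,\nu_{\mathbf n,b}\ge c_1h^{r+1},\qquad|\nu_{\mathbf n,b}(1)|\le Ch^{D+2}.$$

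For $g\in\mathcal H_k$, the function $b\mapsto\int g\,\nu_{\mathbf n,b}$ has Fourier transform $p_0h\,\hat\psi(-h\omega)\,\widehat{g\chi}(\omega\mathbf n)$. Since $|\hat\psi(\omega)|^2\le C|\omega|^{D-1}$, Plancherel's theorem and polar coordinates give

$$\int_{S^{D-1}}\int_{\mathbb R}\Big|\int g\,\nu_{\mathbf n,b}\Big|^2db\,d\mathbf n\le Ch^{D+1}\int g^2\chi^2 .$$

Sum this over an orthonormal basis $(g_i)$ of $\mathcal H_k$, using $\sum_ig_i(\xi)^2=k(\xi,\xi)\le1$. The average of $\|\nu_{\mathbf n,b}\|_*^2$ is then at most $Ch^{D+1}$, with $C$ independent of $k$.

Take $h=c_2(\delta\epsilon^2)^{1/(D+1)}$ with $c_2$ small. By Markov's inequality, $\|\nu_{\mathbf n,b}\|_*\le\epsilon/2$ with probability at least $1-\delta$. For these $(\mathbf n,b)$, the measure $(1-\nu_{\mathbf n,b}(1))\mathbb P+\nu_{\mathbf n,b}$ belongs to $\mathcal B^k_\epsilon(\mathbb P)$. It increases the expected cost by at least $c_1h^{r+1}-CAh^{D+2}$, which is at least $c_1h^{r+1}/2$ when $\epsilon_0$ is small. ∎

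### A.5 Proof of Theorem 3.5

We first record the concentration of the posterior. The first bound follows the argument of Dellaporta et al. (2022; 2025).

**Lemma A.5.** *We have $\int\min(|\theta|,1)\,\Pi_n(d\theta)=O_P(\Delta_n)$, and $\Pi_n(|\theta|>1)=O_P(e^{-cn})$ for some $c>0$.*

*Proof.* The squared distance $\mathbb D_k^2(\mathbb P_\theta,\mathbb P_0)$ is proportional to $\int(1-\cos\omega\cdot\theta)|\hat p|^2\hat k\,d\omega$. This is positive for $\theta\ne0$, has a positive definite Hessian at $0$, and has a positive limit at infinity. Hence $\mathbb D_k(\mathbb P_\theta,\mathbb P_0)\ge c\min(|\theta|,1)$. By the definition of $\theta_k$ and the triangle inequality,

$$c\min(|\theta_k(\mathbb Q)|,1)\le2\,\mathbb D_k(\mathbb Q,\mathbb P_0)\le2\,\mathbb D_k(\mathbb Q,\mathbb P^\star)+4\eta_n .$$

Represent the Dirichlet weights by independent standard exponentials $W_1,\dots,W_n$ for the data and a $\mathrm{Gamma}(\alpha)$ variable $W_0$ for the prior. With $X_i=W_i\,(k(\xi_i,\cdot)-\mu_{\mathbb P^\star})$,

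$$\mathbb D_k(\mathbb Q,\mathbb P^\star)\le\frac{\|\sum_{i=1}^nX_i\|_k+2W_0}{\sum_{i=1}^nW_i}.$$

The $X_i$ are independent and centred, with $\mathbb E\|X_i\|_k^m\le2^mm!$. Under this moment condition, Bernstein's inequality in Hilbert space (Pinelis & Sakhanenko, 1986) gives

$$\Pr\Big(\Big\|\sum_iX_i\Big\|_k\ge nt\Big)\le2\exp\Big(-\frac{nt^2}{16+4t}\Big).$$

The denominator above exceeds $n/2$ except with exponentially small probability, and the MMD is at most $2$. So $\mathbb D_k(\mathbb Q,\mathbb P^\star)$ has mean $O(n^{-1/2})$, and it exceeds any fixed positive level with exponentially small probability. Markov's inequality over the data gives both claims. ∎

It now suffices to argue along deterministic sequences $\Pi_n$ that satisfy these two bounds with fixed constants. Let $\tilde{\mathbb P}_n$, with density $\tilde p_n$, be the predictive of $\Pi_n$ conditioned on $|\theta|\le1$. Let $p_n$ be the density of $\mathbb P_n^{\rm pred}$. Then

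$$\|p_n-\tilde p_n\|_1+\|\nabla p_n-\nabla\tilde p_n\|_1=O(e^{-cn})=o(\epsilon_nw_n). \tag{13}$$

By dominated convergence, $G$ is $C^1$. It is positive because $J\not\equiv0$.

**Part (a).** The function $x\mapsto\mathbb P_0f(\cdot-x)$ is bounded and has bounded first and second derivatives. Replacing $\mathbb P_0$ by $\mathbb P_\theta$ shifts its argument by $\theta$. Lemma A.5 therefore gives

$$\sup_x|R_n-R|+\sup_x|\nabla R_n-\nabla R|=O(\Delta_n). \tag{14}$$

By (13), the ambiguity set lies between two balls around $\tilde{\mathbb P}_n$ with radii $(1\pm o(1))\epsilon_n$. If $x_n\to x$, then the densities $\tilde p_n(\cdot+x_n)$ satisfy Assumption 3.2 with limit $p(\cdot+x)$. The kernel is translation invariant, so Theorem 3.3 gives

$$V_n(x_n)-R_n(x_n)=w_nG(x)+o(w_n).$$

Compactness of $\mathcal X$ and continuity of $G$ make this uniform.

**Part (b).** By (a), $\hat x_n\to x^\star$. A uniform expansion of $V_n$ cannot simply be differentiated, so we extract the derivative from the dual solution.

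Let $(g_0,g)$ attain the minimum in Lemma A.1 for the cost $f$ and the nominal density $p_n(\cdot+\hat x_n)$. Put $v=g_0+g-f\ge0$. By (a),

$$\int v\,p_n(\cdot+\hat x_n)+\epsilon_n\|g\|_k=w_nG(x^\star)+o(w_n). \tag{15}$$

In particular, $\|v\|_\infty=O(1/\epsilon_n)$.

The $C^1$ function $x\mapsto R_n(x)+\int v\,p_n(\cdot+x)+\epsilon_n\|g\|_k$ dominates $V_n$ and equals it at $\hat x_n$. It is therefore minimised at the interior point $\hat x_n$. Together with (13), this gives

$$\nabla R_n(\hat x_n)=-\int v\,\nabla\tilde p_n(\cdot+\hat x_n)+o(w_n). \tag{16}$$

Fix a coordinate $i$ and a small real $t$. Since the score is bounded, $(\tilde p_n+t\,\partial_i\tilde p_n)(\cdot+\hat x_n)$ is a probability density comparable to $\tilde p_n(\cdot+\hat x_n)$. It satisfies Assumption 3.2 with limit $(p+t\,\partial_ip)(\cdot+x^\star)$. The pair $(g_0,g)$ remains feasible for this nominal density. Theorem 3.3, Lemma A.1, (13) and (15) therefore imply

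$$\mathcal G\big(f;(p+t\,\partial_ip)(\cdot+x^\star)\big)\le G(x^\star)+\frac t{w_n}\int v\,\partial_i\tilde p_n(\cdot+\hat x_n)+o(1).$$

The left-hand side is $G(x^\star)+t\,\partial_iG(x^\star)+o(t)$. Let $n\to\infty$, and then let $t\to0$ from each side. We obtain

$$\frac1{w_n}\int v\,\partial_i\tilde p_n(\cdot+\hat x_n)\to\partial_iG(x^\star).$$

With (14) and (16), this gives

$$(\Lambda+o(1))(\hat x_n-x^\star)=\nabla R(\hat x_n)=-w_n\nabla G(x^\star)+o(w_n)+O(\Delta_n).$$

This is the stated expansion, and (3) follows from Taylor's theorem. ∎

### A.6 Proofs of Proposition 3.6 and Corollaries 3.7 and 3.8

*Proof of Proposition 3.6.* In every case listed, $V_n=R+w_nG+o(w_n)$ uniformly on $\mathcal X$. For the predictive this is Theorem 3.5(a), and we again argue along deterministic sequences. For a centre at MMD $d$ from $\mathbb P_0$, enclose its ball between the balls around $\mathbb P_0$ with radii $\epsilon_n\pm d$. Then apply Theorem 3.3, noting that $w(\epsilon_n\pm d)\sim w_n$. The error does not depend on $\mathbf c$.

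For small $U$, the minimiser $x^\star(\mathbf c)$ is unique and nondegenerate on the closure of $U$. The implicit function theorem gives $\nabla_{\mathbf c}x^\star=-\Lambda^{-1}$. Uniformly on $U$, we then have $\hat x_n-x^\star\to0$ and

$$\min_xV_n-\min_xR=w_nG(x^\star(\mathbf c))+o(w_n).$$

Both minima are concave functions of $\mathbf c$, with gradients $\hat x_n$ and $x^\star$ almost everywhere. Differentiating in the sense of distributions gives

$$Z_n:=(\hat x_n-x^\star)/w_n\ \longrightarrow\ Z:=-\Lambda^{-1}\nabla G(x^\star).$$

The regret equals $(\frac12+o(1))\,w_n^2Z_n^\top\Lambda Z_n$, uniformly on $U$. For any smooth vector field $Y$ with compact support in the interior of $U$,

$$\int_UZ_n^\top\Lambda Z_n\ge\int_U\big(2Y^\top Z_n-Y^\top\Lambda^{-1}Y\big)\ \longrightarrow\ \int_U\big(2Y^\top Z-Y^\top\Lambda^{-1}Y\big).$$

Letting $Y\to\Lambda Z$ in $L^2(U)$ completes the proof. ∎

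*Proof of Corollary 3.7.* Apply Theorem 3.3 at the radii defined by $w(\epsilon)=(1\pm\delta)d_j/\mathcal G(f;p)$. For large $j$, the premium exceeds $d_j$ at the larger radius and falls short of it at the smaller one. The premium is monotone in the radius, so $\epsilon_j$ lies between the two. Now let $\delta\to0$. ∎

*Proof of Corollary 3.8.* The chosen radii satisfy $\log(1/\epsilon_n)=O(\sqrt n)$, so Theorem 3.5 applies. Choose $K_0$ such that $\sup_x|R_n-R|\le K_0\Delta_n$ with probability at least $1-\delta/2$. This constant does not depend on the radius. For any $K>K_0/\min_{\mathcal X}G$, Theorem 3.5(a) gives $V_n\ge R$ on $\mathcal X$ with probability at least $1-\delta$ for large $n$. It also gives $\sup_x|V_n-R|=O_P(\Delta_n)$. If the score is bounded, Theorem 3.5(b) gives $\hat x_n-x^\star=O_P(\Delta_n)$, and the regret bound follows from Taylor's theorem. ∎
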